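# The Sparsity Threshold of Spectral Hypergraph Partitioning under Planted Partition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized hypergraph Laplacian is known to reveal a planted partition when node degrees grow faster than $\ln n$. We ask how sparse the hypergraph may be before the method breaks down, and how the answer depends on the sizes of the edges. We determine the leading eigenvalues of the Laplacian for any mixture of edge sizes up to $n^{o(1)}$ and any diverging degree of order at most $\ln n$. For symmetric models this gives a sharp threshold: above it spectral partitioning is weakly consistent, and below it a constant fraction of the nodes is misassigned. For $r$-uniform hypergraphs with signal eigenvalue $\mu$, the critical degree is $\ln n/\lceil r\mu\rceil$. The method therefore works without regularization well below connectivity, and at every diverging degree once edges have logarithmic size. For non-uniform hypergraphs the critical degree can be an arbitrarily large multiple of $\ln n$. The exact minimizer of the normalized hypergraph cut has the same threshold.

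## 1. Introduction

Networks met in practice are sparse, and sparsity is what most often defeats a spectral method. A few atypical nodes can create eigenvectors that displace those describing the communities. For graphs this effect is well understood. This paper studies it for hypergraphs, where it depends on the sizes of the edges as much as on their number.

### Sparse graphs and the normalized Laplacian

Coja-Oghlan (2007) showed that the normalized Laplacian of an Erdős–Rényi graph concentrates when the expected degree $d$ is a large multiple of $\ln n$. Hoffman, Kahle and Paquette (2021) proved that, on the giant component, the critical degree is $\frac12\ln n$. They conjectured further transitions at $d=\frac1j\ln n$. Zhang and Rohe (2018) traced the poor behaviour of spectral clustering in sparse graphs to small dangling sets. The usual remedy is to regularize the graph (Le, Levina and Vershynin, 2017).

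### Hypergraph partitioning

The standard spectral method for hypergraphs uses the Laplacian of Zhou, Huang and Schölkopf (2007). Ghoshdastidar and Dukkipati (2017) analysed it under a planted model with edges of varying, possibly unbounded, size. Given a good $k$-means routine, their bound yields weak consistency when $d\gg\ln n/\delta^2$, where $\delta$ bounds the population eigengap from below.

Later work reaches lower degrees with other matrices and bounded edge sizes. Ahn, Lee and Suh (2018) and Dumitriu, Wang and Zhu (2021) trim an adjacency matrix. Wang (2023) studies a normalized matrix without self-loops at logarithmic degree. Fernandez, Stephan and Zhu (2026) attain the Kesten–Stigum bound with a non-backtracking operator. None of these results locates the point at which the original method stops working.

*Question:* At what degree does the unmodified hypergraph Laplacian cease to reveal the partition, and how does this degree depend on the edge sizes?

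### Contributions

We identify two kinds of small sets that compete with the communities. One is a group of degree-one nodes inside an edge. The other is a single node whose edges are unusually small. We prove that, for any mixture of edge sizes, these sets and the communities determine the leading eigenvalues (Theorem 4.1).

When the communities win, the algorithm misassigns $O(n/d)$ nodes. When the small sets win, it misassigns $\Omega(n)$ nodes, even if $k$-means is solved optimally (Theorem 4.2). The second statement needs more than localization of the eigenvectors, because $k$-means might still exploit their tiny entries on the other nodes.

For symmetric models we obtain three consequences (Section 5).

- For $r$-uniform hypergraphs the threshold is $\ln n$ divided by an integer that grows with $r$ and with the signal.
- For non-uniform hypergraphs with a small eigengap $\delta$, the threshold is of order $\ln n/\delta^2$. The logarithm in the condition of Ghoshdastidar and Dukkipati is therefore necessary, together with its dependence on $\delta$.
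- Adding a few edges, all inside communities, can destroy consistency.

### Organization

Sections 2 and 3 describe the algorithm and the model. Section 4 states the main results and derives them from a series of lemmas. Section 5 treats special cases, and Section 6 concludes. The appendices prove the lemmas and corollaries.

### Notations

An event holds *whp* if its probability tends to one. For random quantities, $o(\cdot)$ refers to convergence in probability and $O_P(\cdot)$ to boundedness in probability. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $1_R$ for the indicator of a set $R$, and $|x|$ for the Euclidean norm of a vector. For a function $f$ on the nodes, $f(e)=\sum_{v\in e}f(v)$.

## 2. Spectral Hypergraph Partitioning

Let $(\mathcal V,\mathcal E)$ be a hypergraph on $n$ nodes. Let $D$ be its diagonal degree matrix, and put $A_{uv}=\sum_{e\in\mathcal E:\,u,v\in e}1/|e|$, including the case $u=v$. The row sums of $A$ are the degrees, and
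$$f^TAf=\sum_{e\in\mathcal E}\frac{f(e)^2}{|e|}.$$
The Laplacian $L=I-D^{-1/2}AD^{-1/2}$ is defined on the non-isolated nodes.

> **Algorithm 1.**
> 1. Set the isolated nodes aside and label them arbitrarily.
> 2. Form a matrix $X$ of orthonormal eigenvectors for the $k$ smallest eigenvalues of $L$, the first being proportional to $D^{1/2}\mathbf 1$.
> 3. Scale each row of $X$ to unit norm, obtaining $\overline X$.
> 4. Cluster the rows of $\overline X$ by $k$-means.

Step 4 minimizes $\|\overline X-T\|_F$ over matrices $T$ with at most $k$ distinct rows. It is *$\gamma$-approximate* if it comes within a factor $\gamma$ of the minimum.

We work with the random walk $P=D^{-1}A$. Let $\mathrm{vol}(R)=\sum_{v\in R}\deg(v)$ and $\pi_v=\deg(v)/\mathrm{vol}(\mathcal V)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. In this space $P$ is self-adjoint, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $y_1\equiv1,y_2,\dots$. The eigenvalues of $L$ are $1-\lambda_i$, and $X_{vi}=\sqrt{\pi_v}\,y_i(v)$.

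The *retention* of a set is $\mathrm{ret}(R)=1_R^TA1_R/\mathrm{vol}(R)$. Algorithm 1 is a relaxation of the problem of minimizing
$$\text{NH-cut}(\mathcal V_1',\dots,\mathcal V_k')=\sum_{a=1}^k\bigl(1-\mathrm{ret}(\mathcal V'_a)\bigr)$$
over partitions of the non-isolated nodes into $k$ non-empty parts.

## 3. Planted Partition in Sparse Random Hypergraphs

### 3.1. The model

We use the model of Ghoshdastidar and Dukkipati (2017). A labelling $\psi$ divides $\mathcal V$ into communities $\mathcal V_1,\dots,\mathcal V_k$ of sizes $n_1,\dots,n_k$. The *type* of a set $e$ is $\mathbf m=(|e\cap\mathcal V_a|)_{a\le k}$, and for types we write $|\mathbf m|=\sum_am_a$. Each set with $2\le|e|\le M$ is an edge independently, with a probability $p_e$ that depends only on its type and on $n$. Let $h_e$ be the indicator that $e$ is an edge.

Let $N_{\mathbf m}$ be the expected number of edges of type $\mathbf m$. Let $d_a$ be the expected degree in $\mathcal V_a$, and $d=\min_ad_a$. Throughout, $k$ and $c_0>0$ are fixed and
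$$n_a\ge c_0n,\qquad d_a\le d/c_0,\qquad M=n^{o(1)},\qquad d\to\infty,\qquad d=O(\ln n).$$
No other condition is placed on the edge sizes. The restrictions on $d$ are natural: bounded degree leaves a positive fraction of the nodes isolated, and the earlier analysis covers $d\gg\ln n$.

For a labelling $\psi'$, let $\mathsf{Err}(\psi,\psi')$ be the number of misassigned nodes, minimized over permutations of the labels.

### 3.2. The signal and the traps

The population walk moves between communities according to the $k\times k$ stochastic matrix
$$\mathcal P_{ab}=\frac1{d_a}\sum_{e\ni v}p_e\frac{|e\cap\mathcal V_b|}{|e|},\qquad v\in\mathcal V_a .$$
The matrix $(n_ad_a\mathcal P_{ab})$ is symmetric and positive semi-definite. Hence $\mathcal P$ has eigenvalues $1=\mu_1\ge\dots\ge\mu_k\ge0$, which we call the *signal*. Put $\mu_i=0$ for $i>k$.

A *trap* is a small set of high retention. We consider two kinds.

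First, $j$ nodes of degree one in an edge of size $m$ have retention $j/m$. Roughly $N_{\mathbf m}e^{-\sum_aj_ad_a}$ edges of type $\mathbf m$ contain such a set of type $\mathbf j$. For $s>0$ we therefore define
$$\rho_{\rm edge}(s)=\max\Bigl\{\frac{|\mathbf j|}{|\mathbf m|}:\ \mathbf j\in\mathbb Z^k,\ \ \mathbf 0\le\mathbf j\le\mathbf m,\ \ \sum_aj_ad_a\le s\ln N_{\mathbf m}\Bigr\},$$
with value $0$ if no pair $(\mathbf j,\mathbf m)$ qualifies.

Second, a single node has retention
$$\kappa_v=\frac1{\deg(v)}\sum_{e\in\mathcal E:\,e\ni v}\frac1{|e|},$$
and we set $\kappa_v=0$ if $v$ is isolated. Define
$$\rho_{\rm node}(s)=\max\{x:\ \Pr(\kappa_v\ge x)\ge n^{-s}\text{ for some }v\},\qquad \bar\kappa=\max_v\frac1{d_{\psi_v}}\sum_{e\ni v}\frac{p_e}{|e|}.$$

The *trap level* is
$$\rho(s)=\max\{\rho_{\rm edge}(s),\rho_{\rm node}(s)\}.$$
It is deterministic and non-decreasing in $s$. The relevant value is $s=1$. Since $\rho$ has jumps, the results are stated with $s=1\pm\epsilon$.

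## 4. The Threshold for Consistency

### 4.1. The main results

The leading eigenvalues are those of the signal, except that none can fall below the trap level.

**Theorem 4.1.** *Fix $\epsilon\in(0,\frac12)$ and $i\ge1$. Then whp*
$$\max\{\mu_i-\epsilon,\ \rho(1-\epsilon)\}\ \le\ \lambda_i\ \le\ \max\{\mu_i,\ \rho(1+\epsilon)\}+\epsilon .$$

The case $k=1$ is allowed. For example, take a homogeneous $r$-uniform hypergraph with $r$ fixed, $d=c\ln n$ and $1/c\notin\mathbb Z$. The spectral gap of $L$ then converges to the staircase
$$1-\frac1r\min\bigl\{r,\max\{1,\lfloor1/c\rfloor\}\bigr\}.$$

**Theorem 4.2.** *Let $k\ge2$, and fix $\epsilon\in(0,\frac12)$ and $\gamma\ge1$.*

*(a) Suppose that $\mu_k\ge\rho(1+\epsilon)+\epsilon$. Then Algorithm 1 with $\gamma$-approximate $k$-means has*
$$\mathsf{Err}(\psi,\psi')=O_P(n/d).$$
*Every minimizer of NH-cut has $\mathsf{Err}(\psi,\psi')=o(n)$.*

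*(b) Suppose that $\rho(1-\epsilon)\ge\max\{\mu_2,\bar\kappa\}+\epsilon$. Then there is a constant $\theta>0$ such that whp Algorithm 1 with optimal $k$-means, and also every minimizer of NH-cut, has*
$$\mathsf{Err}(\psi,\psi')\ge\theta n .$$

Suppose that the leading eigenvectors of the population Laplacian identify the partition. Then $\bar\kappa\le\mu_k+o(1)$, so $\bar\kappa$ plays no role in (b). If also $\mu_2=\mu_k$, the two conditions are complementary up to $\epsilon$. This covers all such models with two communities, and all such symmetric models.

### 4.2. Proof of Theorems 4.1 and 4.2

The argument has four steps.

1. The signal and the traps each produce eigenvalues.
2. Up to a small error in norm, $P$ is a rank-$k$ operator plus a local operator.
3. The norm of the local operator is at most the trap level.
4. When traps dominate, the planted partition explains a vanishing part of the variance that $k$-means can explain.

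By passing to subsequences, we may assume that one of the following holds for all $n$.

- **Case I:** $\rho_{\rm edge}(\frac12)<1$ and $d\ge c\ln n$.
- **Case II:** $\rho_{\rm edge}(\frac12)<1$ and $d=o(\ln n)$.
- **Case III:** $\rho_{\rm edge}(\frac12)=1$.

Let $\mathcal C$ be the space of functions that are constant on each community. Choose eigenvectors $\phi_1\equiv1,\phi_2,\dots,\phi_k$ of $\mathcal P$ that are orthonormal for the weights $n_ad_a/\sum_bn_bd_b$. We view them as bounded functions in $\mathcal C$, and put $\zeta_i=P\phi_i-\mu_i\phi_i$.

**Lemma 4.3.** *The functions $\zeta_i$ are uniformly bounded and $\|\zeta_i\|^2=O_P(1/d)$. The Gram matrix of $\phi_1,\dots,\phi_k$ in $L^2(\pi)$ is $I+o(1)$.*

**Lemma 4.4.** *For each fixed $\ell$, whp there are $\ell$ disjoint sets such that no edge meets two of them, and each has volume $n^{o(1)}$ and retention at least $\rho(1-\epsilon)$.*

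Call a node *low* if its degree is at most $\sqrt d$, and *high* otherwise. Let $P_{\rm loc}$ be obtained from $P$ by deleting every off-diagonal entry that involves a high node.

**Lemma 4.5.** $\|P_{\rm loc}\|\le\rho(1+\epsilon)+o(1)$.

The next lemma replaces matrix concentration. Its constants do not depend on the edge sizes. Let $A^\circ$ be $A$ with its diagonal deleted.

**Lemma 4.6.** *(i) We have*
$$\mathsf E\sup_{\|f\|_\infty\le1}|f^T(A-\mathsf EA)f|\le Cn\sqrt d,$$
*and the same holds for $A^\circ$.*

*(ii) Whp every set $S$ satisfies*
$$1_S^TA^\circ1_S\le C|S|\bigl(1+d\,(|S|/n)^{1/8}\bigr).$$

**Lemma 4.7.** *In Cases I and II there is a self-adjoint operator $\Gamma$, vanishing on $\mathcal C^\perp$, such that whp $\|\Gamma\|\le C$ and*
$$\|P-P_{\rm loc}-\Gamma\|=o(1).$$

**Proof of Theorem 4.1.** The indicators of the sets in Lemma 4.4 give $\lambda_i\ge\rho(1-\epsilon)$, by the Courant–Fischer theorem.

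By Lemma 4.3, $P$ is within $o(1)$ in norm of the direct sum of its compressions to $\mathcal C$ and $\mathcal C^\perp$. The first compression has eigenvalues $\mu_i+o(1)$, so $\lambda_i\ge\mu_i-o(1)$. In Cases I and II the second has norm at most $\rho(1+\epsilon)+o(1)$, by Lemmas 4.5 and 4.7. This gives the upper bound. In Case III the upper bound is trivial. ∎

**Proof of Theorem 4.2(a).** Apply Theorem 4.1 with arbitrarily small values in place of $\epsilon$. This gives $\lambda_i=\mu_i+o(1)$ for $i\le k$, and $\lambda_{k+1}\le\mu_k-\epsilon/2$ whp. Let $\Pi$ be the projection on the span of $y_1,\dots,y_k$. Then
$$\|(I-\Pi)\phi_i\|\le2\|\zeta_i\|/\epsilon=O_P(d^{-1/2}).$$

Let $Z$ be the membership matrix of the non-isolated nodes, with rows $Z_v$. The functions $1_{\mathcal V_a}/\sqrt{\pi(\mathcal V_a)}$ form an orthonormal basis of $\mathcal C$. Hence some orthogonal matrix $Q$ satisfies
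$$\sum_v\pi_v\Bigl|(y_1(v),\dots,y_k(v))-\pi(\mathcal V_{\psi_v})^{-1/2}Z_vQ\Bigr|^2=O_P(1/d).$$
The second vector in each term has norm at least one, so normalizing both vectors at most doubles their distance. By (A.2) below, $\pi_v\ge c/n$ for all but $ne^{-d/10}$ nodes. It follows that $\|\overline X-ZQ\|_F^2=O_P(n/d)$.

We finish by the usual rounding argument (see Lei and Rinaldo, 2015). The output $T$ of $k$-means satisfies $\|T-ZQ\|_F\le(1+\gamma)\|\overline X-ZQ\|_F$. All but $2\|T-ZQ\|_F^2$ of the rows have $|T_v-Z_vQ|<1/\sqrt2$, and whp every community contains such a row. Distinct rows of $ZQ$ are at distance $\sqrt2$, and $T$ has at most $k$ distinct rows. So all these nodes are correctly assigned.

Now let $\Pi'$ be the projection on the functions that are constant on the parts of a minimizer of NH-cut. The minimum equals $k-\mathrm{Trace}(\Pi'P)$, while the planted partition has value $k-\sum_i\mu_i+o(1)$. Therefore
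$$\sum_{i\le k}\lambda_i-o(1)\le\mathrm{Trace}(\Pi'P)\le\sum_{i\le k}\lambda_i-(\lambda_k-\lambda_{k+1})\bigl(k-\mathrm{Trace}(\Pi'\Pi)\bigr).$$
Thus $\|\Pi'-\Pi\|=o(1)$. The matrix $T=\Pi'Z$ has entries in $[0,1]$ and satisfies $\|T-Z\|_F^2=o(n)$. The rounding argument applies again. ∎

For part (b), put $y(v)=(y_2(v),\dots,y_k(v))$. The rows of $\overline X$ are
$$\xi_v=\frac{(1,y(v))}{\sqrt{1+|y(v)|^2}}.$$
All sums that involve $y$ or $\xi$ run over non-isolated nodes.

**Lemma 4.8.** *Assume the condition of Theorem 4.2(b), in Case I or II. Then $y(v)=o(1)$ for all but $o(n)$ nodes. Moreover, the set $S=\{v:|y(v)|>1\}$ satisfies*
$$\sum_{v\in S}\pi_v|y(v)|=o\bigl(\sqrt{|S|/n}\bigr).$$

Let $\bar\xi$ be the average of the rows. Optimal $k$-means maximizes the between-cluster sum of squares
$$\sum_a\frac1{|\mathcal V'_a|}\Bigl|\sum_{v\in\mathcal V_a'}(\xi_v-\bar\xi)\Bigr|^2 .$$
Denote the maximum by $\beta^2n$. It is positive because $y$ is not constant. Any set $R$ may be made a cluster, so
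$$\Bigl|\sum_{v\in R}(\xi_v-\bar\xi)\Bigr|\le\beta\sqrt{n|R|}\qquad\text{for all }R.\tag{1}$$

**Lemma 4.9.** *Under the condition of Theorem 4.2(b), we have $\sum_{v\in\mathcal V_a}(\xi_v-\bar\xi)=o(\beta n)$ for every $a$.*

**Proof of Theorem 4.2(b).** Suppose that an optimal clustering misassigns at most $\theta n$ nodes, where $\theta\le c_0/(10k)$. Then $|\mathcal V'_a|\ge c_0n/2$. Apply (1) to $\mathcal V_a'\setminus\mathcal V_a$ and to $\mathcal V_a\setminus\mathcal V_a'$. With Lemma 4.9 this gives
$$\Bigl|\sum_{v\in\mathcal V'_a}(\xi_v-\bar\xi)\Bigr|\le(2\sqrt\theta+o(1))\beta n .$$
Hence $\beta^2n\le(8k\theta/c_0+o(1))\beta^2n$, a contradiction.

For NH-cut, take $k-1$ sets from Lemma 4.4, and let the remaining nodes form the last part. That part has retention $1-o(1)$. So the minimum is at most $(k-1)(1-\mu_2-\epsilon)+o(1)$.

The planted partition has value at least $(k-1)(1-\mu_2)-o(1)$. By (A.3) below, moving at most $\theta n$ nodes changes this value by $O(\theta^{7/8})$. For small $\theta$, no such partition is a minimizer. ∎

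## 5. Thresholds for Special Cases

In this section the model is *symmetric*: the communities have equal size, and $p_e$ is invariant under permutations of the labels. Then $d_a=d$ and $\mu_2=\dots=\mu_k$. We assume that this eigenvalue has a limit $\mu$ with $\limsup\bar\kappa<\mu<1$. The identifiability parameter of Ghoshdastidar and Dukkipati (2017) is then $\delta=\mu-\bar\kappa+o(1)$.

We call $d^*$ the *threshold* if the following holds for every fixed $\eta>0$. The conclusions of Theorem 4.2(a) hold when $d\ge(1+\eta)d^*$, and those of Theorem 4.2(b) hold when $d\le(1-\eta)d^*$.

### 5.1. Uniform hypergraphs

**Corollary 5.1.** *Let the hypergraph be $r$-uniform. Suppose that either $r$ is fixed and $r\mu\notin\mathbb Z$, or $r\to\infty$. Then the threshold is*
$$d^*=\frac{\ln n}{\lceil r\mu\rceil}.$$

To interpret $r\mu$, take a typical edge through a node. Then $r\mu$ is the expected number of its members in that node's community, minus the expected number in any one other community.

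For example, let $r$ be fixed, and let edges have probability $\alpha(p+q)$ inside communities and $\alpha q$ elsewhere. Then
$$r\mu=1+\frac{(r-1)p}{p+qk^{r-1}}.$$
As $p/q$ grows, the threshold steps through $\frac12\ln n,\frac13\ln n,\dots,\frac1r\ln n$. Graphs show only the first step. At the other extreme, Corollary 5.1 shows that every diverging degree suffices when $r\ge c\ln n$.

### 5.2. Non-uniform hypergraphs

Let $M$ be fixed, and let edges of size $m$ supply a fixed fraction $w_m$ of the expected degree. Let $r$ be the least size with $w_r>0$, and assume $w_r<1$. Then $\bar\kappa=\sum_mw_m/m<1/r$. Put
$$I(x)=\sup_{t\ge0}\sum_mw_m\bigl(1-e^{t(1/m-x)}\bigr),\qquad \varsigma^2=\sum_mw_m\Bigl(\frac1m-\bar\kappa\Bigr)^2 .$$

**Corollary 5.2.** *The threshold is*
$$d^*=\begin{cases}\ln n/\lceil r\mu\rceil&\text{if }\mu>1/r\text{ and }r\mu\notin\mathbb Z,\\[2pt] \ln n/I(\mu)&\text{if }\bar\kappa<\mu<1/r.\end{cases}$$
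*In the second case $d^*>\ln n$, and $1/I(\mu)\sim2\varsigma^2/(\mu-\bar\kappa)^2$ as $\mu\downarrow\bar\kappa$.*

Thus a uniform hypergraph with a fixed eigengap has threshold at most $\frac12\ln n$, however small the gap. With two or more edge sizes, the threshold is about $2\varsigma^2\ln n/\delta^2$. The difference comes from the diagonal of $L$, which is constant in the uniform case and random otherwise.

### 5.3. Correct edges can be harmful

*Example.* Take a $10$-uniform model with $\mu=0.35$ and $d=0.4\ln n$. Its threshold is $\frac14\ln n$, so Algorithm 1 is weakly consistent.

Now add random edges of size two, $\sqrt n$ in expectation, all inside communities. The quantities $d$, $\mu_2$ and $\bar\kappa$ change by $o(1)$. However, $\rho_{\rm edge}(1-\epsilon)\ge\frac12>\mu$ for small $\epsilon$. By Theorem 4.2(b), a constant fraction of the nodes is now misassigned.

## 6. Conclusion

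Spectral hypergraph partitioning succeeds when the signal exceeds the trap level, and fails when the trap level exceeds all of the non-trivial signal. Exact minimization of NH-cut fails at the same point, so the failure is a property of the objective itself.

### Note on the scope of our result

Theorem 4.2 requires fixed $k$ and a fixed margin $\epsilon$. It does not describe the critical window or vanishing eigengaps. For asymmetric models with $k\ge3$, it leaves open the range in which the trap level lies between $\mu_k$ and $\mu_2$, although Theorem 4.1 still gives the eigenvalues there.

Part (b) is stated for optimal $k$-means. Its proof applies to any clustering that attains a fixed fraction of the optimal between-cluster sum of squares.

### Extensions of our results

Corollary 5.1 suggests that large edges may allow partial recovery without regularization even at bounded degree.

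*Question:* For bounded $d$ and edges of size $c\ln n$, when do the leading eigenvectors of $L$ correlate with the partition?

## Appendix A. Proofs for Lemmas in Section 4

### A.1. Preliminary estimates

Consider the sets of a given type and of size $m$, or those among them that contain a given node. The fraction that contain $s$ further prescribed nodes is at most
$$(Cm/n)^s.\tag{A.1}$$
Indeed, this fraction is a product of ratios $(m_a-i)/(n_a-i)\le m/(c_0n)$. In particular,
$$\sum_{e\ni u,v}p_e\le n^{-1+o(1)}\qquad(u\ne v),$$
and every $p_e$ obeys the same bound.

Moment and Chernoff bounds for sums of independent indicators, together with Markov's inequality, show that whp
$$\frac1n\sum_v\Bigl(\frac{\deg(v)}{d_{\psi_v}}-1\Bigr)^8=o(1),\qquad\#\{v:\deg(v)<d/2\}\le ne^{-d/10}.\tag{A.2}$$
Likewise, the maximum degree is whp $O(\ln n)$, and it is $o(\ln n)$ when $d=o(\ln n)$. From (A.2) and Hölder's inequality,
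$$\mathrm{vol}(\mathcal V_a)=(1+o(1))n_ad_a,\qquad\mathrm{vol}(S)\le Cd|S|(|S|/n)^{-1/8}\quad\text{for all non-empty }S.\tag{A.3}$$

In Case II, every type satisfies $N_{\mathbf m}\le\exp(2|\mathbf m|d/c_0)$. Put $m_0=c_0\ln n/(10d)$, which tends to infinity. The expected number of edges of size at most $m_0$ is at most $n^{1/5+o(1)}$. The expected number through a given node is then at most $n^{-3/4}$, so whp no node lies in two of them. Thus $A_{vv}\le\frac12+\deg(v)/m_0$ for all $v$, which gives
$$\max_vA_{vv}=o(d),\qquad\max_{v\text{ high}}\kappa_v=o(1)\qquad\text{in Case II.}\tag{A.4}$$

### A.2. Proof of Lemma 4.3

The function $\zeta_i$ is bounded because $P$ is stochastic. The claim on the Gram matrix follows from (A.3). Next,
$$\deg(v)\zeta_i(v)=\sum_{e\ni v}h_e\Bigl(\frac{\phi_i(e)}{|e|}-\mu_i\phi_i(v)\Bigr)$$
has mean zero and variance $O(d)$. So nodes of degree at least $d/2$ contribute $O(n)$ in expectation to $\sum_v\deg(v)\zeta_i(v)^2$. By (A.2), the other nodes contribute $O(dne^{-d/10})=O(n)$. Divide by $\mathrm{vol}(\mathcal V)$, which is of order $nd$. ∎

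### A.3. Proof of Lemma 4.4

We construct sets of retention $\rho_{\rm edge}(1-\epsilon)$, when this is positive, and sets of retention at least $\rho_{\rm node}(1-\epsilon)$.

*Edge traps.* Let $(\mathbf j,\mathbf m)$ attain $\rho_{\rm edge}(1-\epsilon)>0$. In each set $e$ of type $\mathbf m$, fix a subset $J_e$ of type $\mathbf j$. Let $E_e$ be the event that $e$ is an edge and no other edge meets $J_e$. Since $\ln N_{\mathbf m}\ge d$,
$$\sum_e\Pr(E_e)\ge N_{\mathbf m}\exp\Bigl(-(1+o(1))\sum_aj_ad_a\Bigr)\ge N_{\mathbf m}^{\epsilon/2}\to\infty .$$

Let $e\ne e'$. The events $E_e$ and $E_{e'}$ are disjoint unless $e\cap J_{e'}=e'\cap J_e=\emptyset$. In that case
$$\frac{\Pr(E_e\cap E_{e'})}{\Pr(E_e)\Pr(E_{e'})}=\prod_{e''\text{ meets both }J_e,\,J_{e'}}(1-p_{e''})^{-1}\le\exp(M^2n^{-1+o(1)})=1+o(1).$$
By Chebyshev's inequality, whp at least $\ell$ of the events occur. The corresponding sets $J_e$ have the required properties.

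*Node traps.* Let $x=\rho_{\rm node}(1-\epsilon)$, attained in community $\mathcal V_a$. Note that $x\ge1/M>0$. Put $E_v=\{\kappa_v\ge x,\ \deg(v)\le\ln^2n\}$, and let $Y$ count the nodes $v\in\mathcal V_a$ for which $E_v$ holds. Since $\Pr(\deg(v)>\ln^2n)\le n^{-2}$, we have $\mathsf EY\ge cn^\epsilon$.

With probability $1-o(1)$, no edge contains two given nodes $u,v$. Conditionally on this, $E_u$ and $E_v$ are independent. The ordered pairs of counted nodes that coincide or share an edge number at most $YM\ln^2n$. Hence
$$\mathsf EY^2\le(1+o(1))(\mathsf EY)^2+n^{o(1)}\,\mathsf EY,$$
so $Y\ge n^{\epsilon/2}$ whp. Each counted node has $n^{o(1)}$ neighbours. We can therefore greedily select $\ell$ of them, no two of which share an edge. ∎

### A.4. Proof of Lemma 4.5

On high nodes, $P_{\rm loc}$ is multiplication by $\kappa_v$. By the definition of $\rho_{\rm node}$ and a union bound, whp $\kappa_v\le\rho_{\rm node}(1+\epsilon)$ for all $v$.

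Let $\Lambda$ be the set of low nodes. If $f$ is supported on $\Lambda$, then $f(e)^2\le|e\cap\Lambda|\sum_{v\in e}f(v)^2$. So the low block of $P_{\rm loc}$ has norm at most $\max_{e\in\mathcal E}|e\cap\Lambda|/|e|$. It remains to bound this maximum.

Let $J$ be a non-empty set of $n^{o(1)}$ nodes, and put $d(J)=\sum_{v\in J}d_{\psi_v}$. Count the edges that meet $J$, ignoring either one prescribed set or all sets through a prescribed node outside $J$. By (A.1) and inclusion–exclusion, the count has mean $(1-o(1))d(J)$. If $J\subseteq\Lambda$, the count is at most $|J|\sqrt d=o(d(J))$. The Chernoff bound gives, uniformly,
$$\Pr(J\subseteq\Lambda\mid\text{the ignored indicators})\le e^{-(1-o(1))d(J)}.\tag{A.5}$$

Fix $\eta>0$. Let $e$ have type $\mathbf m$ and size $m$, and let $J\subseteq e$ satisfy $|J|/m>\rho_{\rm edge}(1+\epsilon)+\eta$. Then $d(J)>(1+\epsilon)\ln N_{\mathbf m}$ and $d(J)\ge\eta md$. By (A.5), the expected number of such pairs with $e\in\mathcal E$ and $J\subseteq\Lambda$ is at most
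$$\sum_{m\ge2}(m+1)^k\,2^m\,e^{-\epsilon\eta md/2}=o(1).\qquad∎$$

### A.5. Proof of Lemma 4.6

(i) Bounds of this kind were used for sparse graphs by Guédon and Vershynin (2016). We remove the dependence on the edge sizes by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\varepsilon_e$, $1$-Lipschitz maps $\varphi_e$ vanishing at zero, and a bounded set of vectors $t$, it states that
$$\mathsf E\sup_t\Bigl|\sum_e\varepsilon_e\varphi_e(t_e)\Bigr|\le2\,\mathsf E\sup_t\Bigl|\sum_e\varepsilon_et_e\Bigr|.$$
The map $t\mapsto t^2/|e|$ is $2$-Lipschitz on $[-|e|,|e|]$. Symmetrization followed by contraction bounds the expectation in (i) by
$$8\,\mathsf E\sup_{\|f\|_\infty\le1}\Bigl|\sum_e\varepsilon_eh_ef(e)\Bigr|=8\sum_v\mathsf E\Bigl|\sum_{e\ni v}\varepsilon_eh_e\Bigr|\le Cn\sqrt d .$$
The claim for $A^\circ$ follows because $\mathsf E|A_{vv}-\mathsf EA_{vv}|\le C\sqrt d$.

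(ii) Put $\sigma=|S|/n$. We may assume that $\sigma$ is below a small constant, since otherwise $\mathrm{vol}(\mathcal V)\le Cnd$ suffices. Let $s_e=|e\cap S|$, so that
$$1_S^TA^\circ1_S=\sum_eh_e\frac{s_e(s_e-1)}{|e|}.$$
Call $e$ *heavy* if $s_e\ge2$ and $s_e>\sigma^{1/4}|e|$. By (A.3), the other edges contribute at most $\sigma^{1/4}\mathrm{vol}(S)\le Cd|S|\sigma^{1/8}$. Heavy edges contribute at most $\Xi=\sum_{e\text{ heavy}}h_es_e$.

Among the sets of a given type and size $m$, the fraction that are heavy with $s_e=s$ is at most
$$\binom{|S|}s(Cm/n)^s\le(C\sigma m/s)^s\le(C\sigma^{3/4})^s .$$
Since $\sum_ep_e\le Cnd$, it follows that
$$\ln\mathsf E\,\sigma^{-\Xi/8}\le Cnd\sum_{s\ge2}(C\sigma^{5/8})^s\le C_1d|S|\sigma^{1/4}$$
for a constant $C_1$. By Markov's inequality,
$$\Pr\bigl(\Xi\ge24|S|+8C_1d|S|\sigma^{1/4}\bigr)\le\sigma^{3|S|}.$$
A union bound completes the proof, since $\sum_s\binom ns(s/n)^{3s}\le\sum_s(3s^2/n^2)^s=o(1)$ over the relevant range of $s$. ∎

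### A.6. Proof of Lemma 4.7

Let $G_{ab}=\mathsf EA_{uv}$ for distinct $u\in\mathcal V_a$ and $v\in\mathcal V_b$. The row sums of $\mathsf EA$ show that $0\le G_{ab}\le Cd/n$. Define $\Gamma$ by
$$\langle f,\Gamma g\rangle=\frac1{\mathrm{vol}(\mathcal V)}\sum_{a,b}G_{ab}F_a(f)F_b(g),\qquad F_a(f)=\frac1{d_a}\sum_{v\in\mathcal V_a}\deg(v)f(v).$$
This operator vanishes on $\mathcal C^\perp$. It satisfies $\|\Gamma g\|\le C\|g\|_1\le C\|g\|$, where $\|g\|_1=\sum_v\pi_v|g(v)|$.

Put $B(f,g)=f^TA^\circ g/\mathrm{vol}(\mathcal V)$. Then $|B(f,g)|$ is at most $\|f\|\|g\|$, and also at most $\|f\|_\infty\|g\|_1$. Write $f_{\rm lo}$ and $f_{\rm hi}$ for the restrictions of $f$ to low and high nodes. We have
$$\langle f,(P-P_{\rm loc})f\rangle=B(f,f)-B(f_{\rm lo},f_{\rm lo}).$$
All estimates below are uniform over $\|f\|=1$, and their constants do not depend on the parameter $\eta$.

*Step 1: removing the bounded part.* As in the method of Friedman, Kahn and Szemerédi (1989), we treat small and large entries separately. Fix $\eta=1/q$ for an integer $q\ge2$. Among the $q^2$ bands
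$$\eta^{-j}<|f|\le\eta^{-j-1},\qquad1\le j\le q^2,$$
one carries at most $\eta^2$ of $\|f\|^2$. Let $t$ be its lower endpoint, and put
$$f_0=f\,1_{\{|f|\le t\}},\qquad g=f\,1_{\{|f|>t/\eta\}}.$$
Then $\|f-f_0-g\|\le\eta$ and $\|g\|_1\le\eta/t$. It follows that $|B(f_0,g)|\le\eta$ and $\|\Gamma g\|\le C\eta$.

The function $f_0$ is bounded by a constant depending only on $\eta$, so $\|(f_0)_{\rm lo}\|=o(1)$. By (A.2), $\sum_{v\in\mathcal V_a}f_0(v)=F_a(f_0)+o(n)$. Lemma 4.6(i) then gives $B(f_0,f_0)=\langle f_0,\Gamma f_0\rangle+o(1)$. Altogether,
$$\langle f,(P-P_{\rm loc}-\Gamma)f\rangle=B(g_{\rm hi},g_{\rm hi})+2B(g_{\rm lo},g_{\rm hi})+O(\eta)+o(1).\tag{A.6}$$

*Step 2: high nodes.* The support of $g$ has $\pi$-measure at most $\eta^4$. By (A.2), it has at most $C\eta^4n$ nodes. Let $R$ be any subset of the support of $g_{\rm hi}$.

If $|R|\le nd^{-8}$, Lemma 4.6(ii) gives $1_R^TA^\circ1_R\le C|R|\le C\,\mathrm{vol}(R)/\sqrt d$. If $|R|>nd^{-8}$, then $\mathrm{vol}(R)\ge d|R|/4$ by (A.2), and we use Lemma 4.6(ii) with $|R|/n\le C\eta^4$. In both cases, for large $n$,
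$$1_R^TA^\circ1_R\le C\sqrt\eta\;\mathrm{vol}(R).$$

As in the proof of Cheeger's inequality, integrate this over the level sets of $g_{\rm hi}^2$:
$$\sum_{u\ne v}A_{uv}\min\{g_{\rm hi}(u)^2,g_{\rm hi}(v)^2\}\le C\sqrt\eta\;\mathrm{vol}(\mathcal V).$$
The same sum with the maximum in place of the minimum is at most $2\,\mathrm{vol}(\mathcal V)$. By Cauchy–Schwarz, $|B(g_{\rm hi},g_{\rm hi})|\le C\eta^{1/4}$.

*Step 3: the cross term.* In Case II, use positive semi-definiteness of $P$, then Step 2 and (A.4):
$$|B(g_{\rm lo},g_{\rm hi})|=|\langle g_{\rm lo},Pg_{\rm hi}\rangle|\le\langle g_{\rm hi},Pg_{\rm hi}\rangle^{1/2}\le C\eta^{1/8}+o(1).$$

In Case I we bound the number of low neighbours of a node, as Hoffman, Kahle and Paquette (2021) do for graphs. Condition on the edges through a node $v$, and suppose that $v$ has $n^{o(1)}$ neighbours, as whp all nodes do. By (A.5), any $j$ given neighbours are all low with probability at most $n^{-cj/2}$. For a large constant $j$, a union bound shows that whp no node has $j$ low neighbours.

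Also, whp no pair of nodes lies in three edges, since $n^2\cdot n^{-3+o(1)}\to0$. Hence $\sum_{u\text{ low}}A_{uv}\le C$ for each high node $v$. By Cauchy–Schwarz,
$$B(g_{\rm lo},g_{\rm hi})^2\le\frac{\|g_{\rm lo}\|^2}{\mathrm{vol}(\mathcal V)}\sum_{v\text{ high}}g(v)^2\sum_{u\text{ low}}A_{uv}\le\frac C{\sqrt d}.$$

In both cases (A.6) is $O(\eta^{1/8})+o(1)$, and $\eta$ can be taken arbitrarily small. ∎

### A.7. Proof of Lemma 4.8

Theorem 4.1 gives $\lambda_i\ge\max\{\mu_2,\bar\kappa\}+\epsilon$ for $i\le k$. For $2\le i,j\le k$ we have
$$\langle y_i,\phi_1\rangle=0,\qquad(\lambda_i-\mu_j)\langle y_i,\phi_j\rangle=\langle y_i,\zeta_j\rangle.\tag{A.7}$$
So the projection of $y_i$ on $\mathcal C$ is $o(1)$. Lemma 4.7 now gives $\|(\lambda_i-P_{\rm loc})y_i\|=o(1)$.

Let $U$ be the set of nodes with $\deg(v)<d/2$ or $\kappa_v>\bar\kappa+\epsilon/2$. Apply Bernstein's inequality to $\sum_{e\ni v}h_e(1/|e|-\bar\kappa-\epsilon/2)$. With Markov's inequality and (A.2), this shows that $|U|\le ne^{-cd}$ whp. Outside $U$, the operator $\lambda_i-P_{\rm loc}$ multiplies by $\lambda_i-\kappa_v\ge\epsilon/2$. Therefore
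$$\sum_{v\notin U}\pi_v|y(v)|^2=o(1).\tag{A.8}$$
Since $\pi_v\ge c/n$ outside $U$, the first claim follows. In particular $|S|=o(n)$. We prove the second claim in three situations.

*Case II.* Use the eigenvalue equation, then Cauchy–Schwarz for the form defined by $A$:
$$\lambda_i\sum_{v\in S}\deg(v)|y_i(v)|\le1_S^TA\,|y_i|\le\bigl(1_S^TA1_S\cdot\mathrm{vol}(\mathcal V)\bigr)^{1/2}.$$
Here $|y_i|$ is taken entrywise. By (A.4) and Lemma 4.6(ii), $1_S^TA1_S=o(d)|S|$. Dividing by $\mathrm{vol}(\mathcal V)$ gives the claim.

*Case I, large $S$.* In Case I we have $\pi_v\le C/n$ for all $v$, and $|U|\le n^{1-2c_1}$ for a constant $c_1>0$. If $|S|\ge n^{1-c_1}$, then Cauchy–Schwarz and (A.8) give
$$\sum_{v\in S}\pi_v|y(v)|\le\sqrt{k\,\pi(U)}+o\bigl(\sqrt{\pi(S)}\bigr)=o\bigl(\sqrt{|S|/n}\bigr).$$

*Case I, small $S$.* We first prove an expansion property of all sets $S$ with $1\le|S|\le n^{1-c_1}$. Let $\mathcal F$ be a family of edges meeting $S$, and let $t_u$ count its members containing $u$. Define
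$$\mathrm{ex}(\mathcal F)=\sum_{e\in\mathcal F}(|e\cap S|-1)+\sum_{u\notin S}(t_u-1)_+ .$$
For any ordering $e_1,e_2,\dots$ of $\mathcal F$, this equals $\sum_i(|e_i\cap R_{i-1}|-1)$, where $R_i=S\cup e_1\cup\dots\cup e_i$. Put $t=\lceil8/c_1\rceil\,|S|$. We claim that whp $\mathrm{ex}(\mathcal F)<t$ for all such $S$ and $\mathcal F$.

Each unit of $\mathrm{ex}(\mathcal F)$ is witnessed by at most two edges. It therefore suffices to consider families of at most $2t$ edges. Put $\tau=n^{c_1/2}$. For $R\supseteq S$ with $|R|\le|S|+2tM$, (A.1) gives
$$\sum_{e:\,e\cap S\ne\emptyset}p_e\,\tau^{|e\cap R|-1}\le Cd|S|\sum_{s\ge0}\binom{|R|}s\Bigl(\frac{C\tau M}n\Bigr)^s\le Cd|S| .$$
Summing over one edge at a time, the expected number of offending families for a given $S$ is at most
$$\tau^{-t}\sum_{q\le2t}\frac{(Cd|S|)^q}{q!}\le(d^2/\tau)^t\,e^{C|S|}\le n^{-3|S|}.$$
A union bound over $S$ proves the claim.

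Return to $S=\{v:|y(v)|>1\}$, and let $\mathcal F$ consist of all edges meeting it. Call $e\in\mathcal F$ *private* if $|e\cap S|=1$ and $t_u=1$ for every $u\in e\setminus S$.

There are at most $2\,\mathrm{ex}(\mathcal F)\le C|S|$ incidences between $S$ and non-private edges. So the nodes of $S$ that have no private edge have total volume at most $C|S|$. By Cauchy–Schwarz, they contribute at most $C\sqrt{|S|/(nd)}$ to $\sum_{v\in S}\pi_v|y(v)|$.

If $v\in S$ has a private edge $e$, choose $u\in e\setminus S$. The eigenvalue equation at $u$ reads
$$\lambda_i\deg(u)y_i(u)=\frac{y_i(v)}{|e|}+\sum_{u'\notin S}A_{uu'}y_i(u').$$
Hence $|y_i(v)|\le2M\deg(u)=n^{o(1)}$. Such nodes contribute at most $n^{o(1)}|S|/n$, which is $o(\sqrt{|S|/n})$ because $|S|\le n^{1-c_1}$. ∎

### A.8. Proof of Lemma 4.9

*Cases I and II.* Write $[f]_p=(\frac1n\sum_v|f(v)|^p)^{1/p}$. Apply (1) to the sets on which one coordinate of $\pm(\xi_v-\bar\xi)$ exceeds a given level. This gives
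$$\#\{v:|\xi_v-\bar\xi|>t\}\le C\beta^2n/t^2\quad(t>0),\qquad\text{and hence}\qquad[\xi-\bar\xi]_{3/2}\le C\beta .$$
By Lemma 4.8, $\bar\xi=(1,0)+o(1)$ and $\beta=o(1)$. On $S$ the first coordinate of $\xi_v$ is below $1/\sqrt2$, so $|S|\le C\beta^2n$. Lemma 4.8 then yields
$$\sum_{v\in S}\pi_v|y(v)|=o(\beta).\tag{A.9}$$

Put $z=y\,1_{S^c}$. The map $(x_1,x')\mapsto x'/x_1$ is Lipschitz on the part of the unit ball where $x_1\ge\frac12$. It sends $\xi_v$ to $y(v)$, and it sends $\bar\xi$ to some vector $\bar y$. Thus $[(y-\bar y)1_{S^c}]_{3/2}\le C\beta$.

We have $\sum_v\pi_vy(v)=0$ and $\pi(S)=o(1)$, and (A.2) gives $[n\pi]_8\le C$. With Hölder's inequality and (A.9), these facts imply $|\bar y|\le C\beta$. Consequently,
$$[z]_{3/2}\le C\beta .$$

Since $\zeta_j$ is bounded, Cauchy–Schwarz gives $[n\pi\zeta_j]_3^3\le C\|\zeta_j\|\,[n\pi]_5^{5/2}=o(1)$. By Hölder's inequality and (A.9), $\langle y_i,\zeta_j\rangle=o(\beta)$ for $2\le i\le k$. Then (A.7) gives $\langle y_i,\phi_j\rangle=o(\beta)$ for all $j$.

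The indicator $1_{\mathcal V_a}$ is a combination of the $\phi_j$ with bounded coefficients. Using (A.9) again, we get $\sum_{v\in\mathcal V_a}\pi_vz(v)=o(\beta)$. As $[\deg/d_\psi-1]_3=o(1)$, Hölder's inequality lets us remove the weights:
$$\sum_{v\in\mathcal V_a}z(v)=o(\beta n).$$

Finally, $|\xi_v-(1,z(v))|\le C(|z(v)|^{3/2}+1_S(v))$, and the right side sums to $O(\beta^{3/2}n)=o(\beta n)$. So $\sum_{v\in\mathcal V_a}(\xi_v-(1,0))=o(\beta n)$ for each $a$. Adding these gives $\bar\xi=(1,0)+o(\beta)$, and the lemma follows.

*Case III.* Here $\lambda_k=1$ whp, so $\xi$ is constant on connected components. We show that one component contains almost all nodes.

The matrix $(\mathsf ED)^{-1}\mathsf EA$ has eigenvalues $\mu_i$ on $\mathcal C$, and $\mu_2\le1-\epsilon$. On functions that sum to zero over each community, it multiplies by numbers at most $\bar\kappa\le\frac12$. Hence every set $R$ satisfies
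$$1_R^T\,\mathsf E(D-A)\,1_R\ge\epsilon d\,|R|(n-|R|)/n .$$
By (A.2) and Lemma 4.6(i), dropping the expectation changes the left side by $o(nd)$, uniformly in $R$. If $R$ is a union of components, then $1_R^T(D-A)1_R=0$. So every union of components has $o(n)$ or $n-o(n)$ nodes. Therefore one component has $n-o(n)$ nodes.

Let $\xi^*$ be the common row on this component, and let $R$ contain the other non-isolated nodes. Since $\sum_v(\xi_v-\bar\xi)=0$, applying (1) to $R$ gives $\xi^*-\bar\xi=o(\beta)$. Applying (1) to $R\cap\mathcal V_a$ finishes the proof. ∎

## Appendix B. Proofs of Corollaries in Section 5

### B.1. Proof of Corollary 5.1

Here $\rho_{\rm node}=\bar\kappa=1/r$. The expected number of edges is $nd/r=n^{1+o(1)}$, and there are $n^{o(1)}$ types. Hence $\max_{\mathbf m}\ln N_{\mathbf m}=(1+o(1))\ln n$, and
$$\rho_{\rm edge}(s)=\min\Bigl\{1,\ \frac1r\Bigl\lfloor\frac{(s+o(1))\ln n}d\Bigr\rfloor\Bigr\}.\tag{B.1}$$

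Let $r$ be fixed and $\epsilon$ small. If $d\ge(1+\eta)d^*$, then $\rho_{\rm edge}(1+\epsilon)\le(\lceil r\mu\rceil-1)/r<\mu$. If $d\le(1-\eta)d^*$, then $\rho_{\rm edge}(1-\epsilon)\ge\lceil r\mu\rceil/r>\mu$.

If $r\to\infty$, then (B.1) equals $\min\{1,s\mu d^*/d\}+o(1)$, which is again separated from $\mu$ on the required side. In each case Theorem 4.2 applies. ∎

### B.2. Proof of Corollary 5.2

Every size with $w_m>0$ has $n^{1+o(1)}$ expected edges, so (B.1) remains valid. Also $\rho_{\rm node}\le1/r$. The case $\mu>1/r$ now follows as in B.1.

For $x\in(\bar\kappa,1/r)$, put $Y=\sum_{e\ni v}h_e(1/|e|-x)$. For every real $t$,
$$d^{-1}\ln\mathsf Ee^{tY}\to\sum_mw_m\bigl(e^{t(1/m-x)}-1\bigr).$$
The limit is finite and differentiable. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Y/d$ satisfies a large deviation principle at speed $d$, whose rate function is the Legendre transform of this limit.

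The summands of $Y$ take both signs, so the rate function is finite and continuous. Moreover $\mathsf EY<0$, and $\{Y>0\}\subseteq\{\kappa_v\ge x\}\subseteq\{Y\ge0\}$. Therefore
$$\Pr(\kappa_v\ge x)=e^{-(I(x)+o(1))d}.$$
On $(\bar\kappa,1/r)$ the function $I$ is continuous, with values in $(0,1)$.

Suppose that $d\ge(1+\eta)\ln n/I(\mu)$, and take $x$ slightly below $\mu$. For small $\epsilon$ we get $\rho_{\rm node}(1+\epsilon)<x$, and (B.1) gives $\rho_{\rm edge}(1+\epsilon)=0$. So Theorem 4.2(a) applies.

Suppose that $d\le(1-\eta)\ln n/I(\mu)$, and take $x$ slightly above $\mu$. For small $\epsilon$ we get $\rho_{\rm node}(1-\epsilon)\ge x$. So Theorem 4.2(b) applies.

Lastly, put $\delta=\mu-\bar\kappa$. The concave function of $t$ that defines $I(\mu)$ equals $t\delta-\frac12t^2(\varsigma^2+\delta^2)+O(t^3)$ near zero. Its maximum is asymptotic to $\delta^2/(2\varsigma^2)$ as $\delta\downarrow0$. ∎
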